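# Statistical Inference on Proximity Graphs: The Minimax Rate for a Monotone Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study supervised graph reconstruction when the $n$ vertices are drawn independently from a nonatomic law on the real line and the edges are independent given the vertices. We assume that the Bayes rule joins two vertices when their images under an unknown nondecreasing map are less than one unit apart. No margin or smoothness condition is imposed. We prove that the minimax expected excess risk has exact order $\sqrt{\log n}/n$. Empirical risk minimization over the same rules has worst-case order $(\log n)^{3/4}/n$, and is therefore suboptimal. The lower bound hides the decision boundary along a multiscale Gaussian path. The matching procedure is randomized, and we do not claim that it is computationally efficient.

**Index Terms** — Graph reconstruction, Classification, Minimax lower bounds, Empirical risk minimization, Up-right matching, Path detection.

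**AMS Classification:** 62G08, 62C20, 68Q32, 05C80.

## 1 Introduction

A common way to predict the edges of a network is to embed its vertices in a Euclidean space and connect those which land close together. Vert and Yamanishi [14] proposed to learn the embedding from a known subgraph. Starting from their work, Biau and Bleakley [4] built a statistical model for supervised graph inference. They showed that, with $n$ training vertices, empirical risk minimization over a class of Vapnik-Chervonenkis (VC) dimension $V$ has estimation error $O(\sqrt{V/n})$.

This bound has been improved in two directions. Papa, Bellet and Clémençon [11] obtained the rate $\log n/n$ for VC classes when the edges are conditionally independent and the class contains the Bayes rule. Livni and Mansour [9] and Coregliano and Malliaris [6] showed that uniform convergence only requires bounded VC dimension once one vertex is fixed. The rate is then $n^{-1/2}$; see Holzman, Moran and Shlimovich [7].

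We ask how far such bounds can be improved for the simplest nonparametric version of the embedding method, in which the vertices are real numbers and the embedding is an arbitrary nondecreasing map. These rules include the distance thresholds of [4, Section 4] on the line, but they form a class of infinite VC dimension. Assuming conditionally independent edges and a Bayes rule in the class, we obtain two results.

- Empirical risk minimization has worst-case excess risk of order $(\log n)^{3/4}/n$. This follows fairly quickly from the up-right matching theorem [8, 12, 13].
- The best possible order is $\sqrt{\log n}/n$. This is our main result: empirical risk minimization can be beaten, but no procedure reaches $1/n$.

Monotone and Lipschitz boundaries in the plane are a borderline case in classification. For independent observations, the upper and lower bounds of Mammen and Tsybakov [10] differ there by a logarithm. We know of no earlier determination of the minimax power of the logarithm.

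Our methods are closest to those used to detect a weak trail in a lattice of noisy observations. The lower bound uses the second moment method with randomly chosen paths, as do Arias-Castro, Candès, Helgason and Zeitouni [1], who rely on unpredictable paths in the sense of Benjamini, Pemantle and Peres [2]. For paths of length $m$, the intersection tail bounds in [1] have scale $(\log m)^2$, which would give us only $1/n$. We obtain the scale $\log m$, at the price of discarding a small fraction of the path. The upper bound adapts the iterated quadratic statistics of Chatterjee and Zeitouni [5] to signals of both signs and arbitrary magnitudes, and then turns the resulting tests into an estimator.

Section 2 describes the model. Section 3 treats empirical risk minimization, and Section 4 gives the minimax rate. All proofs are in Section 5.

## 2 The problem of inference on proximity graphs

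Let $n\ge2$, and let $X_1,\dots,X_n$ be independent with a common nonatomic law $\mu$ on $\mathbb R$. Given the vertices, the labels $Y_{ij}=Y_{ji}\in\{-1,1\}$, $i<j$, are independent with means $\theta(X_i,X_j)$. Here $\theta:\mathbb R^2\to[-1,1]$ is symmetric and measurable, and the label $+1$ denotes an edge.

A reconstruction rule is a symmetric measurable map $g:\mathbb R^2\to\{-1,1\}$. Its error probability on a new pair exceeds the Bayes risk by
$$\mathcal E(g)=\int|\theta|\,\mathbf 1_{\{g\theta<0\}}\,\mathrm d(\mu\otimes\mu).$$
Let $\mathcal G$ be the class of rules
$$g_\varphi(x,y)=2\mathbf 1_{\{|\varphi(x)-\varphi(y)|<1\}}-1,\qquad \varphi:\mathbb R\to\mathbb R\text{ nondecreasing}.$$

**Assumption 2.1.** There is $g_\varphi\in\mathcal G$ such that $\theta g_\varphi\ge0$.

Write $\mathcal P$ for the set of pairs $(\mu,\theta)$ satisfying this assumption. The minimax excess risk is
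$$\mathcal M_n=\inf_{\hat g}\sup_{(\mu,\theta)\in\mathcal P}\mathbb E\,\mathcal E(\hat g).$$
The infimum covers all measurable procedures based on the observed graph. They may be randomized and need not return a member of $\mathcal G$.

We write $[p]=\{1,\dots,p\}$. The letters $c,C$ denote positive universal constants whose values may change. A *staircase* is a subset of $[p]\times[q]$ closed under decreasing either coordinate.

The class $\mathcal G$ can reproduce any staircase. Indeed, take consecutive intervals $A_1,\dots,A_p,B_1,\dots,B_q$ and a nondecreasing $f:[p]\to\{0,\dots,q\}$, and set
$$\varphi=\frac{f(t)}{q+1}\ \text{ on }A_t,\qquad \varphi=1+\frac{j-1}{q+1}\ \text{ on }B_j.\tag{2.1}$$
Then $g_\varphi$ joins $A_t$ to $B_j$ exactly when $j\le f(t)$. It also joins all pairs within $\bigcup A_t$ and all pairs within $\bigcup B_j$. In particular, $\mathcal G$ has infinite VC dimension.

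## 3 Empirical risk minimization

Call a Borel set $\Gamma\subset\mathbb R^2$ *monotone* if it is closed under increasing $x$ and under decreasing $y$. The set $\Gamma_\varphi=\{(x,y):\varphi(y)-\varphi(x)<1\}$ is monotone. Suppose that a rule $g$ joins $x<y$ exactly when $(x,y)\in\Gamma$. Under Assumption 2.1,
$$\mathcal E(g)=2P(\omega\mathbf 1_{\Gamma\triangle\Gamma_\varphi}),\qquad P=\mu\otimes\mu,\quad \omega=|\theta|\mathbf 1_{\{x<y\}}.\tag{3.1}$$
Our first lemma reduces this quantity to an error on the observed pairs.

**Lemma 3.1** *Let $p=\lfloor n/2\rfloor$. Let $P_n$ be the empirical measure either of the pairs $(X_i,X_{p+j})$, $i,j\in[p]$, or of all pairs $(X_i,X_j)$, $i\ne j$. For every data-dependent monotone set $\hat\Gamma$,*
$$\mathbb E P(\omega\mathbf 1_{\hat\Gamma\triangle\Gamma_\varphi})\le4\,\mathbb EP_n(\omega\mathbf 1_{\hat\Gamma\triangle\Gamma_\varphi})+C/n.$$

Let $g_n$ be any measurable choice of a rule in $\mathcal G$ that minimizes the number of misclassified training pairs. This is the procedure studied in [4].

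**Theorem 3.1** *For all sufficiently large $n$,*
$$c\,\frac{(\log n)^{3/4}}n\le\sup_{(\mu,\theta)\in\mathcal P}\mathbb E\,\mathcal E(g_n)\le C\,\frac{(\log n)^{3/4}}n.$$

The lower bound already holds for an Erdős–Rényi graph with edge probability slightly above $1/2$.

## 4 Minimax reconstruction

### 4.1 Lower bound

**Theorem 4.1** *For all $n\ge2$, one has $\mathcal M_n\ge c\sqrt{\log n}/n$.*

In the distributions used for the proof, $\mu$ is uniform on $[0,2)$ and $\sup|\theta|\to0$ as $n\to\infty$. Knowing the vertex distribution therefore does not help. Moreover, every sequence of these distributions satisfies the weak convergence assumption of [4].

We shall take $\theta$ inversely proportional to the signed distance from a random boundary. Distinct translates of this profile are orthogonal, so two such signals are correlated only where their boundaries meet.

To build the boundary, let $m=2^L$, $L\ge1$, and attach independent standard Gaussian variables $\xi_D$ to the dyadic intervals $D\subset[m]$. Set
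$$Z_0=0,\qquad Z_t-Z_{t-1}=\frac1{\sqrt{L+1}}\sum_{D\ni t}\xi_D.\tag{4.1}$$
Every increment is standard Gaussian.

**Lemma 4.1** *Let $Z'$ be an independent copy of $Z$. For $t\in[m]$, let $N_t$ count the $u\in[m]\setminus\{t\}$ with $|(Z-Z')_u-(Z-Z')_t|\le2$. Then*
$$\mathbb E\binom{N_t}{p}\le(CL)^p\quad\text{for all }p\ge1.$$

### 4.2 Upper bound

**Theorem 4.2** *For all $n\ge2$, one has $\mathcal M_n\le C\sqrt{\log n}/n$.*

The main step is a testing result on the grid $[m]^2$, $m=2^L$. A *boundary* is a map $f:[m]\to\{0,\dots,m\}$ with $|f(t+1)-f(t)|\le1$. A site $(t,j)$ is *below* $f$ if $j\le f(t)$, and *above* $f$ otherwise. An array $\theta$ with entries in $[-1,1]$ *has boundary $f$* if it is nonnegative below $f$ and nonpositive above $f$. Let $\mathbb P_\theta$ be the law of independent signs $Y_z$ with means $\theta_z$.

A *square* $B\subset[m]^2$ is a product of two intervals whose common length $w$ is a power of two. Given a constant $K$, call it *heavy* if
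$$\sum_{z\in B}|\theta_z|\ge Kw\sqrt L.$$

**Proposition 4.1** *There are universal constants $K,L_0$ with the following property. If $L\ge L_0$, every square $B$ has an event $R_B$, determined by its labels, such that $\mathbb P_0(R_B)\le m^{-10}$, and $\mathbb P_\theta(R_B)\ge1-m^{-10}$ whenever $\theta$ has a boundary and $B$ is heavy.*

The procedure of Theorem 4.2 attaches a sign to each rejection. These signs confine the boundary to a corridor, and no square well inside the corridor is heavy. Within the corridor, each candidate can therefore be evaluated through a coarse approximation. This removes the fine oscillations that mislead empirical risk minimization.

**Corollary 4.1** *Over $\mathcal P$, the minimax excess risk has order $\sqrt{\log n}/n$. The worst-case excess risk of empirical risk minimization over $\mathcal G$ is larger by a factor of order $(\log n)^{1/4}$.*

We have not tried to optimize the constants, and those in Theorem 4.2 are very large.

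## 5 Proofs

### 5.1 Proof of Lemma 3.1

Let $\mu_p$ be the empirical measure of $p$ independent points of law $\mu$. Fix a measurable $v:\mathbb R\to[0,1]$ and a point $a\in[-\infty,\infty]$.

For each possible integer $k\ge1$, let $A_k$ be the smallest open interval with left endpoint $a$ such that $\mu(v\mathbf 1_{A_k})=k/p$. An interval $A$ with left endpoint $a$ contains $A_k$ as soon as $\mu(v\mathbf 1_A)\ge k/p$. Hence
$$\mu(v\mathbf 1_A)-2\mu_p(v\mathbf 1_A)\le\frac1p+\sum_k\frac kp\,\mathbf 1_{\{\mu_p(v\mathbf 1_{A_k})<k/(2p)\}}.\tag{5.1}$$
The right side does not depend on $A$. By Chernoff's bound, its expectation is at most $p^{-1}(1+\sum_k ke^{-k/8})\le C/p$. The same argument applies to intervals with right endpoint $a$.

For the first choice of $P_n$, write $P_n=\mu_p\otimes\mu_p'$ and
$$P-4P_n=\mu\otimes(\mu-2\mu_p')+2(\mu-2\mu_p)\otimes\mu_p'.$$
Every horizontal or vertical section of $\hat\Gamma\triangle\Gamma_\varphi$ is an interval with one endpoint determined by $\Gamma_\varphi$. Apply (5.1) to each section, using the independence of $\mu_p$ and $\mu_p'$. This bounds $(P-4P_n)(\omega\mathbf 1_{\hat\Gamma\triangle\Gamma_\varphi})$ by a variable that does not depend on $\hat\Gamma$ and has expectation at most $C/p$. Averaging this bound over all permutations of the vertices proves the result for the second choice of $P_n$. ■

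### 5.2 Proof of Theorem 3.1

We use the up-right matching theorem in its discrepancy form. Let $U_1,\dots,U_N$, $N\ge2$, be independent uniform points of $[0,1]^2$, carrying independent fair signs $\sigma_i$. Then
$$c\sqrt N(\log N)^{3/4}\le\mathbb E\max_\Lambda\sum_{i}\sigma_i\mathbf 1_{\{U_i\in\Lambda\}}\le C\sqrt N(\log N)^{3/4},\tag{5.2}$$
where $\Lambda$ ranges over the sets closed under decreasing either coordinate. The lower bound is due to Shor [13]. The upper bound is due to Leighton and Shor [8] and to Rhee and Talagrand [12].

Let $W(p,q)$ be the expected maximum, over staircases in $[p]\times[q]$, of a sum of independent fair signs. It is nondecreasing in $p$ and $q$. We claim that
$$W(p,q)\le C\sqrt{pq}\,(\log 2pq)^{3/4},\qquad W(p,p)\ge cp(\log p)^{3/4}.\tag{5.3}$$

For the first inequality, take $N=pq$ and cut $[0,1]^2$ into $p\times q$ equal cells. The cell sums $S_z$ have the same joint law as $(\sigma_z|S_z|)$, with new independent signs $\sigma_z$. Also $\mathbb E|S_z|\ge1/e$, since a cell holds exactly one point with at least this probability. Jensen's inequality and (5.2) give the bound.

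For the second, use $k\times k$ cells and $N=\lceil k^2\log k\rceil$. With $q=\lceil C\sqrt{\log k}\rceil$, all cells hold at most $q^2$ points, except with probability at most $1/N$. A set $\Lambda$ partially covers at most $2k$ cells. Adding fair signs until every cell has $q^2$ of them can only increase the expected maximum over staircases of cells. Thus
$$ck(\log k)^{5/4}\le W(kq,kq)+2kq^2+1.$$
Since $kq^2=O(k\log k)$, this proves (5.3).

Now sort the vertices. The non-edges of a rule in $\mathcal G$ form a set $S$ of pairs $i<j$, which becomes a staircase when the order of $j$ is reversed.

*Upper bound.* By the definition of $g_n$,
$$\sum_{i<j}\theta\,(g_\varphi-g_n)\le\sum_{i<j}(Y_{ij}-\theta)(g_n-g_\varphi),$$
all functions being evaluated at $(X_i,X_j)$. The left side is twice the sum of $|\theta|$ over the pairs where $g_n\ne g_\varphi$. By symmetrization and contraction, the right side has expectation at most $CW(n,n)$. Apply (5.3), Lemma 3.1 and (3.1).

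*Lower bound.* Take $\mu$ uniform on $[0,1]$ and $\theta\equiv\varepsilon=c_1(\log n)^{3/4}/n$. Assumption 2.1 holds with a constant $\varphi$. The rule $g_n$ maximizes $-\sum_SY_{ij}$; call the maximum $F$. Couple the labels with independent fair signs $\sigma_{ij}\le Y_{ij}$. By (2.1) and (5.3), if $c_1$ is small,
$$\mathbb EF\ge W(\lfloor n/2\rfloor,\lfloor n/2\rfloor)-\varepsilon n^2\ge c_2n(\log n)^{3/4}.$$

Let $k=\lceil\delta n\rceil$, and let $F'$ be the same maximum over the rules that join $X_{(k)}$ to $X_{(n+1-k)}$. For these rules, $S$ lies in the two disjoint rectangles $\{i<k\}$ and $\{i\ge k,\ j>n+1-k\}$. Hence $\mathbb EF'\le2W(k,n)\le\frac12c_2n(\log n)^{3/4}$ for a small constant $\delta$.

By the Efron–Stein inequality, $F$ and $F'$ have variance $O(n^2)$, so $\mathbb P\{F>F'\}\to1$. On this event, $g_n=-1$ on $[0,X_{(k)}]\times[X_{(n+1-k)},1]$. The area of this rectangle tends to $\delta^2$ in probability, and thus $\mathbb E\mathcal E(g_n)\ge\varepsilon\delta^2/2$ for large $n$. ■

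### 5.3 Proof of Lemma 4.1

The argument is a form of local nondeterminism (Berman [3]) that keeps track of the ratios between gap lengths.

Fix $t_0<\dots<t_p$ in $[m]$. The gap $I_k=(t_{k-1},t_k]$ has length $l_k$ and increment $V_k=Z_{t_k}-Z_{t_{k-1}}$. Reveal the increments in order of decreasing gap length, breaking ties by position.

The *neighbors* of $I_k$ are the nearest previously revealed gaps on its left and on its right, when they exist. Its *parent* is the neighbor revealed last. Let $l_k^*$ be the length of the parent, with $l_k^*=m$ for the first gap. Each neighbor has length at least $l_k^*\ge l_k$. The parent relation is a binary search tree on $[p]$, so there are at most $4^p$ possibilities for it.

Put $d_k=\lfloor\log_2(l_k^*/l_k)\rfloor$. We claim that
$$\operatorname{Var}(V_k\mid\text{previously revealed increments})\ge c\,l_k^2(d_k+1)/L.\tag{5.4}$$

Choose a dyadic interval $D_0\subset I_k$ of length at least $l_k/4$, and let $D_1,\dots,D_{d_k}$ be its successive dyadic ancestors. These intervals have length at most $l_k^*$, so the only previously revealed gaps they can meet are the neighbors. The function $\sum_i\mathbf 1_{D_i}$ has total sum at most $2l_k^*$.

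Inside each neighbor, choose a dyadic interval of length at least $l_k^*/4$. Subtract a multiple of its indicator so that the sum over that neighbor vanishes. The multiple is at most $8$. We obtain a function $h=\sum_Dh_D\mathbf 1_D$ whose sum over every previously revealed gap is zero, and which satisfies
$$\sum_{u\in I_k}h(u)\ge(d_k+1)l_k/4,\qquad\sum_Dh_D^2\le d_k+129.$$
The Gaussian variable $\sum_Dh_D\xi_D$ is therefore independent of the previously revealed increments. Its covariance with $V_k$ is at least $(d_k+1)l_k/(4\sqrt{L+1})$. The Cauchy–Schwarz inequality gives (5.4).

Conditioning on $Z'$ and bounding the successive conditional Gaussian densities, we get
$$\mathbb P\{|V_k-V_k'|\le4\text{ for all }k\}\le\prod_{k=1}^p\frac{C\sqrt L}{l_k\sqrt{d_k+1}}.\tag{5.5}$$
For fixed $l_k^*$, group the lengths $l_k\le l_k^*$ according to the value of $d_k$. The sum of the $k$-th factor is then at most
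$$C\sqrt L\sum_{d=0}^L(d+1)^{-1/2}\le CL.$$
For each tree, sum (5.5) over the lengths, starting from the leaves. The total over all trees is at most $4^p(CL)^p$. Finally, a set of $p+1$ points containing $t$ is determined by its gap lengths and the rank of $t$. Hence $\mathbb E\binom{N_t}p\le(p+1)4^p(CL)^p$, which proves the lemma. ■

### 5.4 Proof of Theorem 4.1

Since $\mathcal M_n$ is nonincreasing, we may assume that $n$ is large. Choose $m=2^L$ in $(\sqrt n/2,\sqrt n]$, and set
$$A=800,\qquad H=4Am,\qquad r=\lceil n^2/(2mH)\rceil.$$

*The prior.* Draw $Z$ as in (4.1), and independently draw $U$ uniformly from $[H]$. Put
$$f(t)=U+At+\lfloor Z_t\rfloor.$$
Call $t\in[m]$ *regular* if $|Z_u-Z_t|\le A|u-t|$ for all $0\le u\le m$. On the regular points, $f$ is nondecreasing and $0\le f-U\le H/2$.

An irregular point lies in an interval on which the absolute increments of $Z$ average more than $A/2$. By the Hardy–Littlewood maximal inequality, the expected number of irregular points is at most $4m/A$. Thus there is a deterministic set $\mathcal T$ of at least $m/2$ points, each irregular with probability at most $1/100$.

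For a small constant $\gamma>0$ and $j\in\mathbb Z$, define
$$\theta_{tj}=\frac{\gamma}{\sqrt{rL}}\cdot\frac{\mathbf 1_{\{t\text{ regular}\}}}{f(t)-j+1/2}.$$
Let $\mu$ be uniform on $[0,2)$. Cut $[0,1)$ into equal intervals $A_1,\dots,A_m$, and $[1,2)$ into equal intervals $B_1,\dots,B_{2H}$. Let $\theta$ equal $\theta_{tj}$ on the cell $A_t\times B_j$ and on its mirror image, and zero elsewhere. The restriction of $f$ to the regular points extends to a nondecreasing map $[m]\to\{0,\dots,2H\}$. By (2.1), $(\mu,\theta)\in\mathcal P$.

With probability at least $1/2$, no interval holds more than twice its expected number of vertices. Each cell then holds at most $r$ observed pairs. Fix such vertices, which are independent of $\theta$. We only help the procedure by giving it exactly $r$ independent labels in each cell. Let $\mathbb P_0$ be the law under which all these labels are fair signs.

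*The labels say little about $f(t)$.* Fix $t\in\mathcal T$ and an integer $a\in(H/2,H]$. Let $\Pi_a$ be the prior obtained by replacing $U$ with $a-At-\lfloor Z_t\rfloor$, and let $\mathbb Q_a$ be the resulting law of the labels. The original prior restricted to $\{t\text{ regular},\ f(t)=a\}$ equals $H^{-1}\Pi_a$ restricted to $\{t\text{ regular}\}$.

For integers $b,b'$,
$$\sum_{j\in\mathbb Z}\frac1{(b-j+1/2)(b'-j+1/2)}=\pi^2\mathbf 1_{\{b=b'\}}.\tag{5.6}$$
When $b\ne b'$, the sum telescopes after a partial fraction decomposition.

Observing additional cells can only increase the chi-square divergence. Thus, for independent $\theta,\theta'$ of law $\Pi_a$ and every $R\ge2H$,
$$1+\chi^2(\mathbb Q_a,\mathbb P_0)\le\mathbb E\prod_{u\in[m],\,|j|\le R}(1+\theta_{uj}\theta'_{uj})^r\le\mathbb E\exp\Big(r\sum_{u\in[m],\,|j|\le R}\theta_{uj}\theta'_{uj}\Big).$$
By the Cauchy–Schwarz inequality, the exponent is bounded uniformly in $R$, so we may let $R\to\infty$. Since $f(t)=f'(t)$, the two paths agree at no more than $N_t+1$ points. With $\lambda=e^{\pi^2\gamma^2/L}-1$, identity (5.6) and Lemma 4.1 give
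$$1+\chi^2(\mathbb Q_a,\mathbb P_0)\le\mathbb E(1+\lambda)^{N_t+1}\le(1+\lambda)\sum_{p\ge0}(C\lambda L)^p.$$
We can therefore fix a universal $\gamma$ for which $\mathbb Q_a$ and $\mathbb P_0$ are within $1/100$ in total variation.

*The loss.* Let $v_j$ be the fraction of $A_t\times B_j$ on which the procedure predicts an edge. Put
$$\ell_a=\sum_{j=1}^a\frac{1-v_j}{a-j+1/2}+\sum_{j=a+1}^{2H}\frac{v_j}{j-a-1/2}.$$
Then $0\le\ell_a\le3\log H$. Whatever the value of $v_j$, each $j\in(5H/8,7H/8]$ contributes at least $\log(H/8)$ to $\sum_{H/2<a\le H}\ell_a$. Under the original prior, it follows that
$$\begin{aligned}\mathbb E\big\{\ell_{f(t)}\mathbf 1_{\{t\text{ regular}\}}\big\}&\ge\frac1H\sum_{H/2<a\le H}\Big(\mathbb E_0\ell_a-\frac2{100}\cdot3\log H\Big)\\&\ge\frac14\log\frac H8-\frac3{100}\log H\ \ge\ \frac15\log H.\end{aligned}$$
Each cell has measure $1/(8mH)$. Summing over $t\in\mathcal T$, the average excess risk under the prior is at least
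$$\frac12\cdot\frac m2\cdot\frac1{8mH}\cdot\frac\gamma{\sqrt{rL}}\cdot\frac{\log H}5\ge c\,\frac{\sqrt{\log n}}n.\qquad■$$

### 5.5 Proof of Proposition 4.1

For each dyadic subsquare $B_0$ of $B$, we construct at most $m$ tests, each of level at most $m^{-20}$. Let $R_B$ be the event that one of them rejects. Then $\mathbb P_0(R_B)\le m^{-10}$.

If $B$ is heavy, it contains a minimal heavy dyadic subsquare. It thus suffices to show that one of the tests of $B_0$ rejects with probability at least $1-m^{-10}$ when
$$B_0\text{ is heavy and none of its proper dyadic subsquares is heavy.}\tag{5.7}$$
Let $2^\ell$ be the side of $B_0$. From now on, all squares are dyadic subsquares of $B_0$. The constant $K$ is chosen first, and $L$ is then taken large.

Call a square *crossed* if it has sites on both sides of $f$. Since $f$ is 1-Lipschitz, the squares of any given size have two properties:

- each column contains at most two crossed squares;
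- crossed squares that are $d\ge1$ columns apart are at most $3d$ rows apart.

The maximal uncrossed squares partition $B_0$, and we call them *pieces*. The sign of $\theta$ is constant on each piece. A square of side $w$ contains at most $4w2^{-k}$ pieces of side $2^k$. Let $M_k$ be the sum of $|\theta_z|$ over all pieces of side $2^k$.

**Step 1: selecting a range of scales.** Fix $k$. As $f$ varies, there are at most $\exp(C2^{\ell-k})$ possible families of pieces of side $2^k$, each piece being signed according to its side of $f$. Indeed, we may truncate $f$ to the vertical range of $B_0$. Once the starting row is chosen, each column then leaves a bounded number of choices. Every family covers at most $4\cdot2^{\ell+k}$ sites.

Reject if the signed sum of the labels over some family exceeds
$$u_k=C2^\ell\big(1+2^{(k-\ell)/2}\sqrt L\big).$$
By Hoeffding's inequality, if $C$ is large, this test has level at most $m^{-20}$, and power at least $1-m^{-20}$ when $M_k\ge2u_k$. We may therefore assume that $M_k<2u_k$ for all $k$.

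Consider the integer intervals $[k_0,k_0+T)$, where $T\ge\sqrt L$ is a power of two dividing $k_0$, and
$$10T\le k_0\le\ell-5T.$$
Call the maximal such intervals *windows*. They are disjoint. By maximality, a window satisfies $k_0<21T$ or $k_0>\ell-10T$. Each length therefore occurs a bounded number of times, and the sum of $\sqrt T$ over all windows is at most $C\sqrt L$.

Only $O(\sqrt L)$ values of $k$ lie outside the windows. Their total contribution to $\sum_k M_k$ is at most $C2^\ell\sqrt L$. Put $K_1=2^{32}$. If $K$ is large enough, (5.7) now provides a window for which
$$\sum_{k_0\le k<k_0+T}M_k\ge K_12^\ell\sqrt T.$$

We construct one test for each window, and study its power for this one. For a square $Q$ of side $w\ge2^{k_0+T}$, let $\rho(Q)$ be the sum of $|\theta_z|$ over the pieces in $Q$ whose scales lie in the window, divided by $w\sqrt T$. Then $\rho$ vanishes on uncrossed squares, and
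$$\rho(B_0)\ge K_1,\qquad\rho(Q)\le K\sqrt L\quad\text{for }Q\ne B_0.\tag{5.8}$$

**Step 2: the statistics.** For integers $\alpha,\beta\ge1$, put $s=2^{\alpha+\beta}$ and define a matrix indexed by $[s]^2$:
$$\kappa=\frac1{s\sqrt\beta}\sum_{k=\alpha}^{\alpha+\beta-1}2^{-k}\sum_{Q\text{ dyadic of side }2^k}\mathbf 1_Q\mathbf 1_Q^{\mathsf T}.$$
It is positive semidefinite, and its row sums are at most one. Its diagonal entries have a common value $\kappa_0\le2^{1-\alpha}/s$. Moreover,
$$\sum_{z'}\kappa(z,z')^2=\frac1{s^2\beta}\sum_{k,k'}2^{-|k-k'|}\le\frac3{s^2},\qquad\sum_y\kappa(z,y)\kappa(y,z')\le2\kappa(z,z').\tag{5.9}$$
The second inequality follows from the row sums and from $\min\{\kappa(z,y),\kappa(y,z')\}\le\kappa(z,z')$.

Write $\kappa^\circ=\kappa-\kappa_0I$. If the variables $V_z$ are independent, with means $a_z$ and variances $\sigma_z^2$, then
$$\operatorname{Var}\Big(\langle V,\kappa^\circ V\rangle+\lambda\sum_zV_z\Big)=2\sum_{z\ne z'}\kappa(z,z')^2\sigma_z^2\sigma_{z'}^2+\sum_z\sigma_z^2\big(2(\kappa^\circ a)_z+\lambda\big)^2.\tag{5.10}$$

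Choose $J$ with $\log_2L\le2^J<2\log_2L$, and put $T_i=T2^{-i}$. The *blocks of stage $i$* are the squares of side $w_i$, where
$$w_0=2^{k_0+T},\qquad w_i=4^{T_i}w_{i-1}\quad(1\le i\le J).$$
At the last stage there are $\nu=2^\ell/w_J\ge2^{2T}$ columns of blocks.

For a block $Q$ of stage $0$, take $(\alpha,\beta)=(k_0,T)$ and set
$$V_Q=\langle Y,\kappa^\circ Y\rangle+\tau,\qquad\tau=2^{1-k_0}K\sqrt L,$$
where $Y$ is the array of labels in $Q$. For a block of stage $i\ge1$, take $(\alpha,\beta)=(T_i,T_i)$ and set
$$V_Q=\langle V,\kappa^\circ V\rangle+\frac1s\sum_zV_z,$$
where $z$ ranges over its blocks of stage $i-1$. The statistics of a given stage are independent. Write $a_Q=\mathbb EV_Q$.

**Step 3: variances.** Both under (5.7) and under $\mathbb P_0$, we claim that at stage $i$,
$$a_Q\ge0,\qquad\operatorname{Var}V_Q\le r_i(1+a_Q^2),\qquad\text{where }r_0=50,\ r_i=50r_{i-1}^2.\tag{5.11}$$

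A block of stage $0$ is not heavy, so $\kappa_0\|\theta\|_2^2\le\tau$ on it. Hence
$$a_Q\ge\langle\theta,\kappa\theta\rangle\ge\|\kappa\theta\|_2^2.\tag{5.12}$$
By (5.9) and (5.10), the variance is at most $6+8\|\kappa\theta\|_2^2+8\kappa_0^2s^2\le30+8a_Q$. This gives (5.11) at stage $0$.

At a later stage, $a_Q=q+l$, where $q=\langle a,\kappa^\circ a\rangle$ and $l=s^{-1}\sum_z a_z$ are nonnegative. Nonnegativity and (5.9) give
$$\sum_{z\ne z'}\kappa(z,z')^2(1+a_z^2)(1+a_{z'}^2)\le3+6l^2+q^2,$$
$$\sum_za_z^2\big(2(\kappa^\circ a)_z+1/s\big)^2\le(2q+l)^2,$$
$$\sum_z\big(2(\kappa^\circ a)_z+1/s\big)^2\le8\|\kappa a\|_2^2+2\le24l^2+16q+2.$$
Substitution in (5.10) bounds the variance by $r_{i-1}^2(8+16a_Q+37a_Q^2)$, which proves (5.11). In particular,
$$50r_J=2500^{2^J}\le L^{23}.$$

**Step 4: means.** Under $\mathbb P_0$, the mean at stage $0$ is $\tau\le2^{-9T}$. Each stage replaces a common mean $a$ by at most $s^2a^2+sa$, which is at most $2sa$ as long as $sa\le1$. The product of the factors $2s$ is at most $2^{J+2T}$. Thus every final block $F$ has mean at most one, and $\mathbb E_0V_F^2\le L^{23}$.

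Under (5.7), define recursively
$$b_Q=\frac{\rho(Q)^2}{4\sqrt T}\ \text{ at stage }0,\qquad b_Q=\frac{\sqrt{T_i}}2\Big(\frac1s\sum_zb_z\Big)^2\ \text{ at stage }i.$$
These numbers vanish on uncrossed blocks, so each sum has at most $2s$ nonzero terms. Consequently, $2\sqrt T\max b_Q$ is at most squared at each stage. By (5.8), every $b_Q$ is at most $(K^2L)^{2^J}$. For large $L$, this is at most $2^{T_J-1}$, because $T_J\ge\sqrt L/(2\log_2L)$.

We show by induction that $a_Q\ge b_Q$. At stage $0$, keep only the pieces in the sum defining $\langle\theta,\kappa\theta\rangle$. Apply the Cauchy–Schwarz inequality to the at most $4w_02^{-k}$ pieces of side $2^k$, and then to the $T$ scales. This gives $\langle\theta,\kappa\theta\rangle\ge\rho(Q)^2/(4\sqrt T)$, and (5.12) applies.

At stage $i\ge1$, we have $\kappa_0\max_z b_z\le1/s$. Since $\kappa^\circ$ has nonnegative entries,
$$a_Q\ge\langle b,\kappa b\rangle-\kappa_0\|b\|_2^2+\frac1s\sum_zb_z\ge\langle b,\kappa b\rangle\ge b_Q.$$
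The last inequality is again Cauchy–Schwarz, because the support of $b$ meets at most $2s2^{-k}$ dyadic squares of side $2^k$ in $[s]^2$.

Now fix a final block $F$. Let $A_i$ be $w_i/w_J$ times the sum of $b_Q$ over its blocks of stage $i$. At most $2w_J/w_i$ terms are nonzero, so
$$A_0\ge\frac{\rho(F)^2}{8\sqrt T},\qquad A_i\ge\frac{\sqrt{T_i}}4A_{i-1}^2.$$
The numbers $x_i=2^{-i-4}\sqrt TA_i$ therefore satisfy $x_0\ge\rho(F)^2/128$ and $x_i\ge x_{i-1}^2$. Call $F$ *rich* if $\rho(F)\ge K_1/4$. In this case $x_0\ge2^{53}$, and
$$a_F\ge A_J\ge L^{53}/\sqrt T\ge2L^{50}.$$

**Step 5: the test.** Flag a final block if $V_F\ge L^{50}$. Under $\mathbb P_0$, this has probability at most $L^{-77}$. By (5.11) and Cantelli's inequality, a rich block is flagged with probability at least $1/(8r_J+1)\ge L^{-23}$.

Let $N=\lceil\nu L^{-25}\rceil$. Reject if there are $N$ flagged blocks in increasing columns such that consecutive blocks, when $d$ columns apart, are at most $3d$ rows apart. By the arithmetic-geometric mean inequality, the number of possible sequences is at most
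$$\nu\binom\nu N(7\nu/N)^N\le\nu(20L^{50})^N.$$
The level is thus at most $\nu(20L^{-27})^N\le m^{-20}$, since $N\ge2^{2\sqrt L}L^{-25}$.

Under the alternative, $\sum_F\rho(F)\ge K_1\nu$, and at most $2\nu$ terms are nonzero. The rich blocks therefore contribute at least $K_1\nu/2$. By (5.8), for large $L$, at least $\nu/L$ rich blocks lie in distinct columns. They are crossed, so they satisfy the constraint on rows. Their flags are independent, and the expected number of flags is at least $\nu L^{-24}\ge2N$. By Chernoff's bound, the test rejects with probability at least $1-e^{-N/4}\ge1-m^{-10}$. ■

### 5.6 Proof of Theorem 4.2

Two more propositions are needed. The first attaches a sign to any rejection of $\mathbb P_0$.

**Proposition 5.1** *For every event $R$ on a finite array of signs, there is a function $\psi$ with values in $[0,1]$ such that, for all arrays $\theta\le0\le\theta'$,*
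$$\mathbb E_\theta\{\psi\mathbf 1_R\}+\mathbb E_{\theta'}\{(1-\psi)\mathbf 1_R\}\le\sqrt{\mathbb P_0(R)}.$$

**Proof of Proposition 5.1.** By the minimax theorem, the smallest achievable worst-case value is
$$\max_{Q^-,Q^+}\sum_{y\in R}\min\{Q^-(y),Q^+(y)\}.$$
Here $Q^-$ and $Q^+$ range over mixtures of the laws with nonpositive and nonnegative means, respectively. For $\theta\le0\le\theta'$,
$$\sum_y\frac{\mathbb P_\theta(y)\mathbb P_{\theta'}(y)}{\mathbb P_0(y)}=\prod_z(1+\theta_z\theta_z')\le1.$$
By bilinearity, $\sum_y Q^-(y)Q^+(y)/\mathbb P_0(y)\le1$. Bound the minimum by $\sqrt{Q^-(y)Q^+(y)}$ and apply the Cauchy–Schwarz inequality. ■

**Proposition 5.2** *Let $L\ge L_0$, and let $\mathcal F$ be a nonempty family of boundaries. There is a randomized estimator $\hat f\in\mathcal F$ such that, whenever $\theta$ has boundary $f\in\mathcal F$,*
$$\mathbb E\sum_{z\text{ below exactly one of }f,\hat f}|\theta_z|\le Cm\sqrt L.$$

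**Proof of Proposition 5.2.** *Splitting the labels.* Independently at each site, let $(Y_z',Y_z'')$ be $(Y_z,0)$ with probability $1/2$. Otherwise let it be $(\sigma_z,Y_z)$, where $\sigma_z$ is a fresh fair sign. Then $Y'$ has law $\mathbb P_{\theta/2}$. Given $Y'$, the variables $Y_z''$ are independent, with means
$$\theta_z''=\frac{\theta_z}{2+\theta_zY_z'}.$$
These means have the sign of $\theta_z$, and $|\theta_z|/3\le|\theta_z''|\le|\theta_z|$.

*The corridor.* Apply Proposition 4.1 to $Y'$ in every square $B$. When $R_B$ occurs, mark $B$ with $+$ with the probability $\psi$ given by Proposition 5.1, and with $-$ otherwise. Call $h\in\mathcal F$ *consistent* if every square marked $+$ has a site below $h$, and every square marked $-$ has a site above $h$.

There are at most $m^3$ squares. Outside an event of probability $O(m^{-2})$, the true boundary $f$ is consistent, and every unmarked square of side $w$ satisfies
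$$\sum_{z\in B}|\theta_z''|\le2Kw\sqrt L.\tag{5.13}$$
The loss never exceeds $m^2$, so events of probability $O(m^{-2})$ can be ignored. If no boundary is consistent, return any member of $\mathcal F$.

Condition on $Y'$ and on the marks. Let $f_-$ and $f_+$ be the pointwise minimum and maximum of the consistent boundaries, and put $f_0=\lfloor(f_-+f_+)/2\rfloor$. All three are 1-Lipschitz.

*Evaluating a candidate.* Let $F(h)$ be the sum of $\theta''$ below $h$. For consistent $h$, up to a constant that does not depend on $h$, $F(h)$ equals
$$\big[F(h\wedge f_0)-F(f_-)\big]-\big[F(f_+)-F(h\vee f_0)\big].\tag{5.14}$$
We estimate both brackets to within $Cm\sqrt L$, simultaneously for all consistent $h$.

Put $u=h\wedge f_0$. Partition $[m]$ into the maximal dyadic intervals $I$ such that either $|I|=1$ or $u-f_-\ge3|I|$ on $I$. Write $w=|I|$. The parent of $I$ fails this condition, and $u-f_-$ is 2-Lipschitz. Hence $u-f_-\le10w$ on $I$.

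Let $t_I$ be the first point of $I$, and put $u_I=u(t_I)$. Estimate the first bracket by summing $Y''$ over the sets
$$E_I=\{(t,j):t\in I,\ f_-(t)<j\le u_I\},\qquad|E_I|\le11w^2.$$

Replacing $u$ by $u_I$ changes nothing if $w=1$. If $w>1$, it changes only sites in the two squares $I\times(u_I-w,u_I]$ and $I\times(u_I,u_I+w]$. In this case, since $u\le f_0$,
$$f_-(t_I)\le u_I-2w,\qquad f_+(t_I)\ge u_I+2w.\tag{5.15}$$
A mark $+$ on either square would force every consistent boundary to exceed $u_I-2w$ at $t_I$. A mark $-$ would force every consistent boundary to be less than $u_I+2w$ there. Both contradict (5.15). The two squares are thus unmarked, and by (5.13) the bias on $I$ is at most $4Kw\sqrt L$.

As $h$ varies, there are only $O(m^2)$ possible sets $E_I$. By Hoeffding's inequality, outside an event of probability $O(m^{-2})$, they all satisfy
$$\Big|\sum_{z\in E_I}(Y_z''-\theta_z'')\Big|\le C\sqrt{L|E_I|}\le Cw\sqrt L.$$
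The lengths $w$ add up to $m$, which gives the required accuracy.

The second bracket is treated in the same way, with $u=h\vee f_0$ and with $f_+-u$ in place of $u-f_-$. Inequalities (5.15) still hold, since $u-f_-\ge f_+-u-1$.

Let $\hat f$ maximize the estimate of (5.14) over the consistent boundaries. Then $F(f)-F(\hat f)\le Cm\sqrt L$. The left side is the sum of $|\theta''|$ over the sites between $f$ and $\hat f$. Since $|\theta|\le3|\theta''|$, the proposition follows. ■

We now return to the graph. We may assume that $n$ is large. Let $p=\lfloor n/2\rfloor$. Sort the first $p$ vertices as $x_1>\dots>x_p$, and the next $p$ as $y_1<\dots<y_p$. Form the $p\times p$ array of their labels, and replace an entry by a fresh fair sign whenever $x_i\ge y_j$.

Given the vertices, the entries are independent. Their means have absolute values $\omega(x_i,y_j)$. They are nonnegative on the staircase $\{(i,j):(x_i,y_j)\in\Gamma_\varphi\}$ and nonpositive outside it.

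Choose $m=2^L$ with $2p\le m<4p$. Move entry $(i,j)$ to the site $(i-j+p,\,j)$ of $[m]^2$, and fill the unused sites with fair signs.

Every staircase $\Lambda$ now corresponds to a boundary. To see this, close $\Lambda$ downward in $\mathbb Z^2$ and add the half-plane $\{j\le0\}$, obtaining a set $\bar\Lambda$. Put
$$f_\Lambda(t)=\max\{j:(t+j-p,j)\in\bar\Lambda\}.$$
Then $0\le f_\Lambda\le p$ and $f_\Lambda(t)-1\le f_\Lambda(t+1)\le f_\Lambda(t)$. An entry belongs to $\Lambda$ exactly when its site is below $f_\Lambda$.

Apply Proposition 5.2 to the family of all $f_\Lambda$, obtaining a staircase $\hat\Lambda$. Let $\hat\Gamma$ be the smallest monotone set containing the pairs $(x_i,y_j)$ with $(i,j)\in\hat\Lambda$. It agrees with $\hat\Lambda$ on the sampled pairs. For the first empirical measure in Lemma 3.1, we thus have
$$\mathbb EP_n(\omega\mathbf 1_{\hat\Gamma\triangle\Gamma_\varphi})\le\frac{Cm\sqrt L}{p^2}\le C\,\frac{\sqrt{\log n}}n.$$
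Join $x<y$ exactly when $(x,y)\in\hat\Gamma$. Lemma 3.1 and (3.1) complete the proof. ■

## References

[1] Arias-Castro, E., Candès, E.J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze, *The Annals of Statistics*, Vol. 36, pp. 1726–1757.

[2] Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation, *The Annals of Probability*, Vol. 26, pp. 1198–1211.

[3] Berman, S.M. (1973). Local nondeterminism and local times of Gaussian processes, *Indiana University Mathematics Journal*, Vol. 23, pp. 69–94.

[4] Biau, G. and Bleakley, K. (2006). Statistical inference on graphs, *Statistics & Decisions*, Vol. 24, pp. 209–232.

[5] Chatterjee, S. and Zeitouni, O. (2018). Thresholds for detecting an anomalous path from noisy environments, *The Annals of Applied Probability*, Vol. 28, pp. 2635–2663.

[6] Coregliano, L.N. and Malliaris, M. (2024). High-arity PAC learning via exchangeability, arXiv:2402.14294.

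[7] Holzman, R., Moran, S. and Shlimovich, A. (2026). Uniform laws of large numbers in product spaces, arXiv:2603.24493.

[8] Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms, *Combinatorica*, Vol. 9, pp. 161–187.

[9] Livni, R. and Mansour, Y. (2019). Graph-based discriminators: Sample complexity and expressiveness, in *Advances in Neural Information Processing Systems 32*.

[10] Mammen, E. and Tsybakov, A.B. (1999). Smooth discrimination analysis, *The Annals of Statistics*, Vol. 27, pp. 1808–1829.

[11] Papa, G., Bellet, A. and Clémençon, S. (2016). On graph reconstruction via empirical risk minimization: Fast learning rates and scalability, in *Advances in Neural Information Processing Systems 29*, pp. 694–702.

[12] Rhee, W.T. and Talagrand, M. (1988). Exact bounds for the stochastic upward matching problem, *Transactions of the American Mathematical Society*, Vol. 307, pp. 109–125.

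[13] Shor, P.W. (1986). The average-case analysis of some on-line algorithms for bin packing, *Combinatorica*, Vol. 6, pp. 179–200.

[14] Vert, J.P. and Yamanishi, Y. (2005). Supervised graph inference, in *Advances in Neural Information Processing Systems 17*, pp. 1433–1440.
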